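\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\Lop}{\mathcal L}
\newcommand{\Buy}{\mathcal B}
\newcommand{\Sell}{\mathcal S}
\newcommand{\Val}{\mathcal V}
\newcommand{\ind}{\mathbf 1}
\renewcommand{\labelenumi}{(\arabic{enumi})}

\title{Repeated Speculation under Prospect Theory and Transaction Costs: A Zero--One--Infinity Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent with piecewise power Prospect Theory utility may repeatedly buy and sell one indivisible unit of a geometric Brownian asset. He evaluates his total profit net of proportional and fixed transaction costs. We ask how many round trips he needs. When the utility exponent is smaller than the tail exponent of the maximal price, the answer is zero, one or infinity. Below a critical proportional cost no finite number suffices, however large the entry fee. Under zero drift, at most one round trip is needed once the cost reaches this level. Under negative drift the answer is never one. Under positive drift neither kind of cost bounds the number of trades on its own, yet small amounts of both reduce it to one for a sufficiently loss-averse agent. When there is no entry fee, we determine the form of the optimal strategy for every finite or infinite allowance of round trips.
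\end{abstract}

\section{Introduction}

A tax on speculation can aim to keep a speculator out of the market, or to stop him from coming back. The second aim matters for an agent who keeps one mental account for all his trades. Under the S-shaped utility of Tversky and Kahneman \cite{TK}, each gain or loss moves him relative to his reference point and changes his attitude towards the next trade. Thaler and Johnson \cite{TJ} document effects of prior outcomes experimentally: people gamble with the house money and try to break even.

Tse and Zheng \cite{TZ} study the first aim. Their agent buys and then sells an indivisible asset, paying proportional costs and a fixed entry fee, and they solve his problem for a geometric Brownian price with non-negative drift. The agent is allowed a single round trip. In this paper we ask when that restriction is harmless. If the agent may trade as often as he likes, how many round trips does he need, and which transaction costs make him quit?

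We keep the preferences and the market of \cite{TZ} and allow either sign of the drift. Write $\alpha$ for the utility exponent, $\mu$ and $\sigma$ for the drift and volatility, and $\beta=1-2\mu/\sigma^2$. We assume $\alpha<\beta$ throughout. Let $N^*$ be the smallest allowance of round trips that is worth as much as unlimited trading. One might expect $N^*$ to fall gradually as trading becomes more expensive. Our main result is that $N^*$ takes only the values $0$, $1$ and $\infty$. In the last case the optimal number of trades is almost surely finite but has no deterministic bound.

The two kinds of cost play different roles. There is a critical proportional cost below which $N^*=\infty$ for every entry fee. For a fair asset this level is the constant which, in \cite{TZ}, decides whether the purchase region is bounded, and from that level onwards one round trip is enough. For an asset with negative drift, an agent who is willing to trade is never satisfied with a bounded number of trades. For an asset with positive drift, $N^*=\infty$ if either cost is absent, however large the other is, while small amounts of both give $N^*=1$ when loss aversion is strong enough.

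These conclusions rest on a description of the optimal strategy under proportional costs, valid for every allowance of round trips. An agent who is ahead may have two separate purchase regions. In one he buys a cheap asset out of his gains. In the other he buys an expensive asset which can wipe them out. An agent who has taken a loss buys back only above the price at which he sold. Under zero drift and small costs the trading levels form an explicit geometric ladder. Under positive drift and large costs, the whole effect of future trading on the first round trip is a reduction of the loss-aversion coefficient.

The closest work is \cite[Sect.~6.3.1]{TZ}, which formulates the problem with finitely many round trips, derives a recursion heuristically, and leaves its verification and analysis open. We start from that recursion. The problem of a single sale is solved by Kyle et al.\ \cite{KOX} and Henderson \cite{H}, and successive sales are treated by Henderson and Muscat \cite{HM}. Zhao et al.\ \cite{ZTZ} develop a learning method for one round trip. In realization utility models, such as those of Barberis and Xiong \cite{BX}, Ingersoll and Jin \cite{IJ} and He and Yang \cite{HY}, trading is repeated but each episode is evaluated separately, so earlier profits do not enter the gain or loss on the current trade.

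Non-concave utility of terminal wealth under transaction costs is studied by Qian and Yang \cite{QY}, and by Gang and Kim \cite{GK} with search frictions. They treat divisible assets over a finite horizon, characterize the value through an HJB equation, and compute the trading regions numerically. Our setting is narrower and lets us prove the shape of the regions. For risk-neutral agents, the question of re-entry appears in Zervos et al.\ \cite{ZJA} and Leung et al.\ \cite{LLW}. Persistent gambling also arises from probability weighting and naivety, as in Ebert and Strack \cite{ES}. Our agent does not weight probabilities and is time-consistent.

Our method is to iterate the concave majorant construction of Dayanik and Karatzas \cite{DK}, as Bayraktar and Egami \cite{BE} do for switching problems with additive rewards. Here the rewards are not additive, and the value functions are concave along two families of lines. They resemble the special functions of Burkholder \cite{B} and, for positions in $[0,1]$, of Choi \cite{C}. The key observation is that a small family of explicit functions is preserved by the iteration and that its curvature can be controlled.

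Section~\ref{s:prob} states the problem and Section~\ref{s:meth} gives the recursion. Section~\ref{s:main} contains the main results, Section~\ref{s:comp} the comparative statics and Section~\ref{s:conc} some closing remarks. The longer proofs are in the appendix.

\section{Problem description}\label{s:prob}

On a filtered probability space satisfying the usual conditions, the price follows $dP_t=P_t(\mu\,dt+\sigma\,dB_t)$ with $P_0=p>0$ and $\sigma>0$, where $B$ is a Brownian motion. A purchase at price $P_t$ costs $\lambda P_t+\Psi$ and a sale brings $\gamma P_t$, where $0<\gamma\le1\le\lambda$ and $\Psi\ge0$. We work with the bid price and the cost ratio
\[
X_t:=\gamma P_t,\qquad \xi:=\lambda/\gamma\ge1,
\]
so that the agent sells at $X_t$ and buys at $\xi X_t+\Psi$. Trading is costly, that is, $\xi>1$ or $\Psi>0$. The utility function is
\[
U(w)=\begin{cases}w^\alpha,&w>0,\\-k|w|^\alpha,&w\le0,\end{cases}
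\qquad 0<\alpha<1<k.
\]
Our standing assumption is
\[
\alpha<\beta:=1-2\mu/\sigma^2.
\]
The drift is positive, zero or negative according as $\beta<1$, $\beta=1$ or $\beta>1$. The process $X^\beta$ is a martingale which tends to zero, and we set $X_\infty:=0$. If $X_0=x$, then $X^*:=\sup_tX_t$ satisfies $\Prob[X^*\ge y]=(x/y)^\beta$ for $y\ge x$.

A strategy is a sequence of stopping times $\tau_1\le\nu_1\le\tau_2\le\nu_2\le\cdots$ with values in $[0,\infty]$, at which the agent buys and sells respectively. It is admissible if the number of purchases $\mathcal N:=\#\{i:\tau_i<\infty\}$ is almost surely finite. We measure \emph{cash} relative to the aspiration level $R>0$, so the agent starts with cash $-R$. From a general initial cash level $w$, his cash after $j$ round trips is
\[
w_j:=w+\sum_{i\le j}(X_{\nu_i}-\xi X_{\tau_i}-\Psi)\ind_{\{\tau_i<\infty\}},\qquad j\le\infty.
\]
For $0\le n\le\infty$, let $\Val_n$ be the supremum of $\E[U(w_\infty)]$ over admissible strategies with $\mathcal N\le n$, given $X_0=\gamma p$ and $w=-R$. The problem of \cite{TZ} is $\Val_1$. Our object of study is
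\[
N^*:=\min\{n\in\{0,1,\dots,\infty\}:\Val_n=\Val_\infty\}.
\]
If $N^*=\infty$, then every optimal strategy has $\Prob[\mathcal N>j]>0$ for all $j$.

\section{The solution methods}\label{s:meth}

\subsection{Concave majorants}

Call a function on $[0,\infty)$ \emph{$\beta$-concave}, \emph{$\beta$-convex} or \emph{$\beta$-affine} if it has that property as a function of $x^\beta$. A smooth $g$ is $\beta$-concave on an interval if and only if
\[
\Lop g:=x^2g''+(1-\beta)xg'\le0
\]
there. Let $g$ be continuous with $g(0)\le g(x)\le g(0)+Cx^\alpha$, and let $\M g$ be its smallest $\beta$-concave majorant. Points where $\M g=g$, including $0$, are \emph{contact points}. We use the following standard facts; see \cite{DK}.

\begin{itemize}
\item[(M1)] $\M g$ is continuous, non-decreasing and obeys the same bounds as $g$. It is $\beta$-affine on each component of $\{\M g>g\}$ and constant on an unbounded component. In particular, an unbounded $g$ has an unbounded contact set.
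\item[(M2)] $\M g(X)$ is a supermartingale on $[0,\infty]$, and $\M g(x)=\sup_\tau\E[g(X_\tau)\mid X_0=x]$. The first entry time into the contact set attains the supremum.
\item[(M3)] If $g$ is smooth near a contact point $x>0$, then $\Lop g(x)\le0$. If $g$ is $\beta$-concave between two contact points, then all points between them are contact points.
\end{itemize}

For (M3), note that $g$ lies below a $\beta$-affine function which touches it at $x$, and that a concave function cannot lie strictly below its chord. We also use the fact that a $\beta$-affine piece of $\M g$, extended to $[0,\infty)$, majorizes $\M g$.

\subsection{Decomposition into entry and exit problems}

Let $W_n(x,w)$ and $V_n(x,w)$ refer to an agent without and with the asset, who has cash $w$ and at most $n$ sales ahead. Following \cite[Sect.~6.3.1]{TZ}, define $W_0(x,w):=U(w)$ and
\begin{equation}\label{e:rec}
\begin{aligned}
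V_n(\cdot,w)&:=\M\bigl[x\mapsto W_{n-1}(x,w+x)\bigr],\\
W_n(\cdot,w)&:=\M\bigl[x\mapsto \max\{V_n(x,w-\xi x-\Psi),U(w)\}\bigr].
\end{aligned}
\end{equation}
Both sequences are non-decreasing in $n$. We write $W_\infty,V_\infty$ for their limits and put $\infty-1=\infty$. The sale and purchase regions are
\begin{align*}
\Sell_n(w)&:=\{x>0:V_n(x,w)=W_{n-1}(x,w+x)\},\\
\Buy_n(w)&:=\{x>0:W_n(x,w)=V_n(x,w-\xi x-\Psi)>U(w)\},
\end{align*}
with $\Buy_0(w):=\emptyset$. By concavity there are two possibilities. Either $W_n(\cdot,w)\equiv U(w)$ and $\Buy_n(w)$ is empty, or $W_n(x,w)>U(w)$ for all $x>0$ and $\Buy_n(w)$ is the set of positive contact points. In the second case we call the cash level $w$ \emph{$n$-active}.

The \emph{canonical $n$-strategy} trades whenever $X$ enters the region which corresponds to the current position, cash and remaining allowance. A superscript $0$ indicates that $\Psi$ is replaced by zero. Note that $V_1$ does not depend on $\xi$ or $\Psi$.

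\begin{lemma}\label{l:ver}
Let $1\le n\le\infty$.
\begin{enumerate}
\item The functions $W_n,V_n$ are continuous, strictly increasing in $w$, non-increasing in $\xi$ and $\Psi$, and satisfy \eqref{e:rec}. For $F=W$ and $F=V$,
\[
U(w)\le F_n(x,w)\le U(w)+Cx^\alpha,\qquad |F_n(x,w)-F_n(x,w')|\le2k|w-w'|^\alpha,
\]
where $C$ does not depend on $n,\xi,\Psi$. Moreover $F_n\ge F_n^0-2kn\Psi^\alpha$ for finite $n$, and $F_\infty^0$ is continuous in $\xi\in(1,\infty)$.
\item We have $\Val_n=W_n(\gamma p,-R)$. From any initial state, the canonical $n$-strategy attains $W_n$ if it is admissible. It is admissible if $n<\infty$ or $\Psi>0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{a:ver}. Multiplying $x$, $w$ and $\Psi$ by $r>0$ multiplies all value functions by $r^\alpha$. When $\Psi=0$ it is therefore enough to describe the regions for $w\in\{-1,0,1\}$.

\section{Main results}\label{s:main}

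We begin with proportional costs. The next proposition is proved in Appendix~\ref{a:str}. All regions are understood as subsets of $(0,\infty)$.

\begin{proposition}\label{p:str}
Suppose $\Psi=0$ and $\xi>1$, and let $1\le n\le\infty$.
\begin{enumerate}
\item There are constants $0\le\ell_n<1<u_n<\infty$ and $0\le v_n<\infty$ such that
\[
\Sell_n(-1)=(0,\ell_n]\cup[u_n,\infty),\qquad \Sell_n(0)=(0,\infty),\qquad \Sell_n(1)=[v_n,\infty).
\]
We have $\ell_n>0$ if and only if $\beta>1$, and $v_n>0$ if and only if $\beta<1$.
\item $\Buy_n(-1)$ is an interval, possibly empty, and
\[
\Buy_n(1)=(0,d_n]\cup[e_n,\infty)\qquad\text{with }0\le d_n<1/\xi,\quad 1<e_n\le\infty.
\]
If $V_n(1,-\xi)>0$, then $e_n<\infty$ and $\Buy_n(0)=(0,\infty)$. Otherwise $e_n=\infty$ and $\Buy_n(0)=\emptyset$. If $\beta\ge1$ then $d_n=0$, and if $\beta<1$ then $d_\infty>0$.
\item If $\beta\le1$, then $W_n(x,w)<V_n(x,w-x)$ for $x>0\ge w$.
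\item If $x\in\Sell_n(w)$, then $w+x\ne0$ and $x\notin\Buy_{n-1}(w+x)$. If also $w+x<0$, then $x$ lies below every point of $\Buy_{n-1}(w+x)$.
\item The canonical $n$-strategy is admissible and hence optimal.
\end{enumerate}
\end{proposition}

On each waiting interval the value has the form $c_1|w|^\alpha+c_2|w|^{\alpha-\beta}x^\beta$, and every trade leads into a waiting interval. Each step of \eqref{e:rec} thus amounts to drawing a bounded number of tangents to explicit curves.

The two parts of $\Buy_n(1)$ have different meanings. An agent with gains $w$ who buys at a price of at most $d_nw$ spends less than $w$, so this trade cannot take him below his aspiration level. We call it a \emph{dip purchase}. If he buys at a price of at least $e_nw$, he spends more than $w$, and a collapse of the price leaves him with a loss. We call it a \emph{breakout purchase}. Its appeal is that a large stake makes the earlier gain negligible and brings the convex part of $U$ back into play.

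Breakout purchases occur exactly when $V_n(1,-\xi)>0$. This leads to two critical cost levels.

\begin{lemma}\label{l:crit}
Each of the functions $\xi\mapsto V_1(1,-\xi)$ and $\xi\mapsto V^0_\infty(1,-\xi)$, the second evaluated under the cost ratio $\xi$, is strictly decreasing on $(1,\infty)$ and has a unique zero there. The zeros $\xi_1$ and $\xi_\infty$ satisfy $\xi_1\le\xi_\infty$.
\end{lemma}

\begin{proof}
By Lemma~\ref{l:ver}, both functions are continuous, strictly decreasing and at most $C-k\xi^\alpha$, and the second dominates the first. The function $U(x-1)$ has infinite slope at $x=1$, so $1$ is not one of its contact points. Hence $V_1(1,-1)>0$.
\end{proof}

If $\beta\le1$, Proposition~\ref{p:str} gives $V_1(x,-1)=-k+Kx^\beta$ on $[0,u_1]$, and this curve majorizes $U(x-1)$ and touches it at $u_1$. Therefore $K=k\xi_1^\beta$ and
\begin{equation}\label{e:Xi}
\xi_1=\Xi(k):=\max_{x\ge1}\frac{\bigl(1+(x-1)^\alpha/k\bigr)^{1/\beta}}{x}.
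\end{equation}
This is the constant $[\frac{\alpha}{\beta k}c^{1-\beta}(c-1)^{\alpha-1}]^{1/\beta}$ of \cite[Sect.~4]{TZ}, where $c=u_1$. If $\beta>1$, we also define
\[
\bar\xi:=\max_{x>0}\frac{1+U^{-1}(V_1(x,-1))}{x}.
\]
The maximum exists because the ratio is continuous and equals $1$ outside $(\ell_1,u_1)$.

We can now state the main result, in which the entry fee is arbitrary.

\begin{theorem}\label{t:main}
Suppose $\alpha<\beta$. For all $p,R>0$ and all transaction costs, $N^*\in\{0,1,\infty\}$. Moreover:
\begin{enumerate}
\item If $\xi<\xi_\infty$, then $N^*=\infty$ for every $\Psi$.
\item If $\beta=1$, then $\xi_\infty=\xi_1$, and $N^*\le1$ whenever $\xi\ge\xi_1$.
\item If $\beta>1$, then $N^*\ne1$ and $\xi_1<\xi_\infty<\bar\xi$. We have $N^*=0$ if $\xi\ge\bar\xi$, and $N^*=\infty$ if $\xi<\bar\xi$ and $\Psi=0$.
\item If $\beta<1$ and $\Psi=0$, then $N^*=\infty$ for every $\xi>1$.
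\item If $\beta<1$, then for each $\xi>1$ and $R>0$ there is $\Psi_0>0$ with the following property. For each $\Psi\in(0,\Psi_0)$ and all sufficiently large $k$, we have $N^*=1$ for every $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the following \emph{improvement argument}. Suppose that the canonical $n$-strategy makes at most $m$ purchases. Suppose also that, with positive probability, its $m$th sale occurs in finite time and leaves a $j$-active cash level, where $m,j<\infty$. For $m=0$ this means that $-R$ is $j$-active. Appending the canonical $j$-strategy then gives $\Val_{m+j}>\Val_n$. Sale regions are non-empty by (M1), so every canonical purchase is followed by a sale with positive probability.

We need three facts about $1$-active levels. First, if $w$ is $1$-active then so is $rw$ for $r\ge1$, since
\[
V_1(rx,rw-\xi rx-\Psi)\ge r^\alpha V_1(x,w-\xi x-\Psi).
\]
Second, Lemma~\ref{l:ver} gives, for finite $j$,
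\begin{equation}\label{e:large}
V_j(x,w-\xi x-\Psi)\ge x^\alpha V^0_j(1,-\xi)-2k|w-\Psi|^\alpha-2kj\Psi^\alpha.
\end{equation}
Letting $x\to\infty$, we see that every level is $1$-active if $\xi<\xi_1$. Third, if $\xi\ge\xi_1$ and $\beta\ge1$, then no level $w\ge0$ is $1$-active. This follows from Proposition~\ref{p:str}(2) and $W_1\le W_1^0$.

We claim that
\begin{equation}\label{e:claim}
\Val_n>\Val_{n-1}\quad\Longrightarrow\quad\Val_{n+1}>\Val_n
\end{equation}
for finite $n\ge2$, and also for $n=1$ if $\beta>1$. This proves that $N^*\in\{0,1,\infty\}$ and that $N^*\ne1$ when $\beta>1$.

If $\Val_n>\Val_{n-1}$, then with positive probability the canonical $n$-strategy makes an $n$th purchase. It does so from a $1$-active cash level $w$ at a price $x\in\Buy_1(w)$. It suffices to show that the following sale leaves a $1$-active level with positive conditional probability. This is clear if $\xi<\xi_1$, so let $\xi\ge\xi_1$. The sale is not immediate, because an immediate sale would give less than $U(w)$.

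Suppose $\beta>1$. Then $w<0$. Since $\ell_1>0$, the agent sells below $x$ with positive probability. His cash is then $rw$ with $r>1$, which is $1$-active.

Suppose $\beta\le1$ and $n\ge2$. Then $w$ results from a sale at some price $s\in\Sell_2(w-s)$. If $w\le0$, Proposition~\ref{p:str}(3) would give
\[
W_1(s,w)\le W^0_1(s,w)<V_1(s,w-s)\le V_2(s,w-s),
\]
which contradicts $s\in\Sell_2(w-s)$. So $w>0$. The last round trip ends either without a sale, leaving less than $w$, or with a sale at a single upper threshold. Its expected utility exceeds $U(w)$, so that sale leaves $rw$ with $r>1$. This proves \eqref{e:claim}.

(1) If $\xi<\xi_\infty$, then $V_j^0(1,-\xi)>0$ for some finite $j$, where $j=1$ will do if $\xi=1$. By \eqref{e:large} every cash level is $j$-active. For any finite $n$, apply the improvement argument with $m$ the largest number of purchases that the canonical $n$-strategy makes with positive probability.

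(2) Let $\xi\ge\xi_1$. Then $W_1(x,w+x)\le V_1(x,w)$ everywhere. For $w+x\le0$ this follows from Proposition~\ref{p:str}(3), and for $w+x>0$ the left side is $U(w+x)$. Hence $V_2=V_1$, and \eqref{e:rec} gives $V_\infty=V_1$ and $W_\infty=W_1$. Taking $\xi=\xi_1$ and $\Psi=0$ shows that $\xi_\infty=\xi_1$.

(3) At $x=1/\xi_1$ we have $V_1(x,-1)=0$, so $x\in(\ell_1,u_1)$. The ratio which defines $\bar\xi$ equals $\xi_1$ there and has negative derivative, because $(U^{-1})'(0)=0$. Hence $\bar\xi>\xi_1$.

If $\xi\ge\bar\xi$, then $V_1(x,y)\le U(y+\xi x)$ for $y<0$ by scaling. The same holds for $y\ge0$, where $V_1(x,y)=U(y+x)$. Thus $W_1=W_0$, so $W_\infty=W_0$ and $V_\infty=V_1$. This gives $N^*=0$ and $\xi_\infty<\bar\xi$.

If $\xi_1\le\xi<\bar\xi$ and $\Psi=0$, some cash level is $1$-active. It must be negative, and by scaling all negative levels are $1$-active. Hence $N^*\ne0$, so $N^*=\infty$. The case $\xi<\xi_1$ is covered by (1). Finally, let $\xi=\xi_1$ and $\Psi=0$. The optimal single sale from the state $(1,-\xi_1)$ leaves negative cash with positive probability. Therefore $V_2(1,-\xi_1)>V_1(1,-\xi_1)=0$, and $\xi_\infty>\xi_1$.

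(4) Selling at price $1$ gives $V_1(x,y)\ge U(y)+x^\beta(U(y+1)-U(y))$ for $x<1$. Put $y=w-\xi x$ and let $x\downarrow0$. Since $\beta<1$, every $w\ne0$ is $1$-active. A sale never leaves zero cash, so the improvement argument applies as in (1).

Part (5) is proved in Appendix~\ref{a:one}.
\end{proof}

Consider the unlimited problem with $\Psi=0$. Under positive drift the agent never sells with a net loss in his account, and after each sale he is ready to buy a dip. Raising the cost to $\xi_\infty$ removes the breakout purchases but not the dip purchases. Under negative drift and $\xi_\infty\le\xi<\bar\xi$, he quits for good as soon as a sale leaves him ahead. After a stop-loss, however, he buys back if the price recovers to a level above the one at which he sold. In this range the cost retires the winners and keeps the losers trading.

Part (1) says that an entry fee cannot replace a proportional cost. The agent escapes the fee by waiting for a price at which it is negligible. The next result expresses this in terms of the turnover
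\[
T:=\sum_i(\xi X_{\tau_i}+\Psi+X_{\nu_i})\ind_{\{\tau_i<\infty\}}.
\]

\begin{corollary}\label{c:turn}
Suppose $\xi<\xi_\infty$. For every $\Psi$, the canonical $\infty$-strategy satisfies
\[
\liminf_{y\to\infty}y^\beta\,\Prob[T>y]>0.
\]
In particular, $\E[T]=\infty$ if the drift is non-negative.
\end{corollary}

\begin{proof}
There is $L\ge1$ such that both $\Buy_\infty(w)$ and $\Sell_\infty(w)$ meet $[x,2x]$ whenever $x>L(|w|+\Psi)$. Otherwise, by scaling, one of $W_\infty(\cdot,w)$ and $V_\infty(\cdot,w)$ would be $\beta$-affine on $[1,2]$ along a sequence $(w,\Psi)\to(0,0)$. By Lemma~\ref{l:ver}(1), the limit is $W^0_\infty(\cdot,0)$ or $V^0_\infty(\cdot,0)$. Both are positive multiples of $x^\alpha$, which is a contradiction.

Cash never exceeds $R+T$ in absolute value. Suppose $X^*/2>\max\{X_0,L(R+T+\Psi)\}$. Then the agent trades while the price crosses $[X^*/2,X^*]$, so $T\ge X^*/2>T$, which is impossible. Hence $X^*\le2\max\{X_0,L(R+T+\Psi)\}$, and the law of $X^*$ gives the result.
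\end{proof}

\begin{remark}
The single round-trip problem has a finite value at $\alpha=\beta$ as well \cite{TZ}, but the unlimited problem need not. Let $\alpha=\beta$ and $\xi<\Xi(k)$. Buy at levels $x_1<x_2<\cdots$, each above the preceding sale level, and sell each time according to the optimal single-sale rule. On reaching $x_j$ the agent has a deterministic cash level $w$. The $j$th round trip adds
\[
(X_0/x_j)^\alpha\bigl[V_1(x_j,w-\xi x_j-\Psi)-U(w)\bigr]
\]
to the expected utility. This tends to $X_0^\alpha V_1(1,-\xi)>0$ as $x_j\to\infty$, so $\Val_\infty=\infty$ for every $\Psi$.
\end{remark}

\section{Comparative statics of the optimal trading strategies}\label{s:comp}

In this section $\Psi=0$ and trading is unlimited. The proofs are in Appendix~\ref{a:comp}. For a fair asset, define for $y\ge0$
\[
\mathsf A(y):=\frac{y\,[\alpha-(1-\alpha)y-ky^{1-\alpha}]}{(1-\alpha)(1+y)^2},\qquad
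\mathsf B(y):=\frac{y^\alpha+k(1-\alpha-\alpha y)}{(1-\alpha)(1+y)^2},
\]
and let $y_c$ be the unique positive zero of $\mathsf A$.

\begin{proposition}\label{p:fair}
Suppose $\beta=1$, $\Psi=0$ and $1<\xi<\xi_1$. The system
\begin{equation}\label{e:sys}
\mathsf A(y_s)=\xi\mathsf A(y_b),\qquad\mathsf B(y_s)=\xi\mathsf B(y_b),\qquad0<y_b<y_s<y_c
\end{equation}
has a unique solution. Put $\rho:=y_s/y_b$ and $h_j:=(R+\lambda p)\rho^{j-1}$.
\begin{enumerate}
\item It is optimal to buy at once, to make the $j$th sale when $X$ first reaches $(1+y_s)h_j$, and to buy again when it first reaches $(1+y_b)h_{j+1}/\xi$. These levels are strictly increasing.
\item Both $y_s$ and $\rho$ are strictly increasing in $\xi$. For some constant $c_0>0$,
\[
\rho-1\sim c_0(\xi-1)^{1/3}\quad(\xi\downarrow1),\qquad
\rho\sim y_c\bigl[k(1-\alpha)(1-\xi/\xi_1)\bigr]^{-1/\alpha}\quad(\xi\uparrow\xi_1).
\]
\end{enumerate}
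\end{proposition}

The agent sells high and buys higher. Given one sale, another follows with probability $1/\rho$. Since a level $y>X_0$ is reached with probability $X_0/y$, each rung of the ladder contributes exactly $(\lambda-\gamma)p$ to the expected fees. Expected fees are therefore infinite for $1<\xi<\xi_1$, whereas they are finite for $\xi\ge\xi_1$. For example, $\alpha=1/2$ gives $\xi_1=(1+\sqrt{1+k^{-2}})/2$, which is about $1.047$ for $k=2.25$. The exponent $1/3$ is the one familiar from small transaction costs under concave utility \cite{JS}.

For an asset with positive drift, define
\begin{equation}\label{e:a}
a(\xi):=\sup_{0<d<1/\xi,\ s>d}\ \frac{\bigl(1-(d/s)^\beta\bigr)(1-\xi d)^\alpha}{1-(d/s)^\beta(1-\xi d+s)^\alpha}.
\end{equation}
The ratio is the value of unit gains to an agent who repeatedly buys at $d$ times his gains and sells at $s$ times those gains. It does not depend on $k$.

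\begin{proposition}\label{p:pos}
Suppose $\beta<1$ and $\Psi=0$. On $(1,\infty)$, the function $a$ is finite, non-increasing and greater than $1$.
\begin{enumerate}
\item If $\xi\ge\xi_\infty$ and $w<0$, then $V_\infty(x,w)$ and $W_\infty(x,w)$ equal $a(\xi)$ times the functions $V_1(x,w)$ and $W_1(x,w)$ defined with $k/a(\xi)$ in place of $k$.
\item $\xi_\infty$ is the unique solution in $(1,\infty)$ of $\xi=\Xi(k/a(\xi))$. In particular $\xi_\infty>\xi_1$, and $\xi_\infty\to1$ as $k\to\infty$.
\end{enumerate}
\end{proposition}

Thus, when $\xi\ge\xi_\infty$, the first round trip is that of a single-trade agent with lower loss aversion. An observer who fitted the model of \cite{TZ} to this trade would find a perfect fit and would underestimate $k$ by the factor $a(\xi)$.

\section{Concluding remarks}\label{s:conc}

In this model transaction costs can exclude a speculator or confine him to one round trip, but they cannot make any larger finite allowance the one he needs. The reason is that any round trip which could be his last, beyond the first, may leave him further from his aspiration level on the same side. He then faces a larger copy of the same problem with a relatively smaller fee.

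Two questions remain open. We have determined the shape of the trading regions only for $\Psi=0$. Also, when $\Psi>0$, $\beta\ne1$ and $\xi\ge\xi_\infty$, we have not located the exact boundaries between the possible values of $N^*$. Our proofs use the common exponent for gains and losses in an essential way, and we make no claim for unequal exponents.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{l:ver}}\label{a:ver}

The proof of part (1) also covers $\xi=1$, $\Psi=0$. We have $|U(w)-U(w')|\le2k|w-w'|^\alpha$, and $\M$ is monotone and commutes with adding constants. For finite $n$, induction therefore gives the H\"older bound, continuity, monotonicity in the costs and the comparison with $F_n^0$. It also gives the growth bound, with a constant that may depend on $n$.

By (M2) and the strong Markov property, any strategy satisfies
\begin{equation}\label{e:dpp}
W_n(x,w)\ge\E\bigl[V_n\bigl(X_{\tau_1},w-(\xi X_{\tau_1}+\Psi)\ind_{\{\tau_1<\infty\}}\bigr)\bigr]\ge\E[W_{n-1}(X_{\nu_1},w_1)],
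\end{equation}
with equalities for the canonical one. All terms are integrable because $\E[(X^*)^\alpha]<\infty$. Iteration proves (2) for finite $n$.

For any strategy, let $I_t:=\int_0^t\sum_i\ind_{(\tau_i,\nu_i]}\,dX$ and $I^*:=\sup_t|I_t|$, and let
\[
\Gamma_j:=\sum_{i\le j}\bigl((\xi-1)X_{\tau_i}+\Psi\bigr)\ind_{\{\tau_i<\infty\}}.
\]
Then $w_j=w+I_{\nu_j}-\Gamma_j$, so
\begin{equation}\label{e:dom}
|U(w_j)-U(w-\Gamma_j)|\le2k(I^*)^\alpha.
\end{equation}
Below, $C$ denotes constants independent of the strategy and of the costs. We have $\E[X_t^\alpha]=x^\alpha\exp(-\sigma^2\alpha(\beta-\alpha)t/2)$. The Burkholder--Davis--Gundy inequality and subadditivity of concave powers give
\[
\E[(I^*)^\alpha]\le C\,\E\Bigl[\Bigl(\int_0^\infty X_t^2dt\Bigr)^{\alpha/2}+\Bigl(\int_0^\infty X_t\,dt\Bigr)^{\alpha}\Bigr]
\le C\sum_{i\ge0}\E\Bigl[\sup_{i\le t\le i+1}X_t^\alpha\Bigr]\le Cx^\alpha.
\]
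With \eqref{e:dom} this gives the uniform growth bound for $W_n$, and \eqref{e:rec} gives it for $V_n$. The limits $W_\infty,V_\infty$ inherit the bounds and $\beta$-concavity, so they are continuous. They satisfy \eqref{e:rec} because $\M$ commutes with increasing limits.

For finite $n$, the canonical strategy has $\E[U(w_\infty)]\ge U(w)$. By \eqref{e:dom},
\begin{equation}\label{e:tight}
\E[\Gamma_\infty^\alpha]+\E[|w_\infty|^\alpha]\le C(x^\alpha+|w|^\alpha).
\end{equation}
Hence $\Prob[|w_\infty|\le L]\ge1/2$ for some $L$ independent of $n$. Using the same stopping times with more cash gives
\[
W_n(x,w+\varepsilon)\ge W_n(x,w)+\tfrac12\min_{|y|\le L}\bigl(U(y+\varepsilon)-U(y)\bigr).
\]
So $W_n$ is strictly increasing in $w$, also for $n=\infty$. The same holds for $V_n$, because the supremum in (M2) is attained.

Let $\Psi=0$ and raise the cost ratio from $\xi'>1$ to $\xi$. For fixed stopping times, $\Gamma_\infty$ increases by the fraction $\varepsilon=(\xi-\xi')/(\xi'-1)$. By \eqref{e:tight}, $W_n$ falls by at most $C\varepsilon^\alpha(x^\alpha+|w|^\alpha)$, uniformly in $n$. By \eqref{e:rec} so does $V_n$, since $x^\alpha$ is $\beta$-concave. This completes the proof of (1).

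For an admissible strategy, \eqref{e:dom} together with monotone and dominated convergence gives $\E[U(w_j)]\to\E[U(w_\infty)]$. Hence $\Val_\infty=\lim_n\Val_n$. For the canonical $\infty$-strategy, \eqref{e:dpp} gives $W_\infty(x,w)=\E[W_\infty(X_{\nu_j},w_j)]$ for all $j$, and so
\[
W_\infty(x,w)\le\E[U(w_j)]+C\,\E[X_{\nu_j}^\alpha].
\]
If the strategy is admissible, the last term tends to zero and the strategy is optimal. In any case, this inequality and \eqref{e:dom} imply $\E[\Gamma_\infty^\alpha]<\infty$. Since $\Gamma_\infty\ge\Psi\mathcal N$, the strategy is admissible when $\Psi>0$. \qed

\subsection{Proof of Proposition \ref{p:str}}\label{a:str}

Let $\kappa\ne0$, $y=w+\kappa x\ne0$ and $t=\kappa x/y$. With $D=x\,\partial_x$ we have $\Lop=D(D-\beta)$, $Dy=ty$ and $Dt=t-t^2$. It follows that
\begin{equation}\label{e:curv}
\Lop\bigl[-m|y|^\alpha+b|y|^{\alpha-\beta}|\kappa x|^\beta\bigr]=|y|^\alpha\,t\,q_{m,b}(t),
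\end{equation}
where
\[
q_{m,b}(t):=\alpha m\bigl[(1-\alpha)t-(1-\beta)\bigr]+b(\beta-\alpha)|t|^\beta\bigl[(1+\beta-\alpha)t-(1+\beta)\bigr].
\]

\begin{lemma}\label{l:sign}
Let $b\ge0$ and $(m,b)\ne(0,0)$. Put $Z_\pm:=\{t:\pm t>0,\ tq_{m,b}(t)\le0\}$.
\begin{enumerate}
\item $Z_+$ is an interval, possibly empty. If $m\ge b$, then $Z_+\subseteq(0,1]$.
\item Let $m<0$. If $\beta\ge1$, then $(0,1]\subseteq Z_+$. If $\beta<1$, then $Z_+$ is bounded away from $0$.
\item If $m>0$, then $Z_-$ is empty or an interval with right endpoint $0$. It is empty if $\beta\le1$.
\item If $m<0<b$ and $\beta<1$, then $Z_-$ is an interval with right endpoint $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $b=0$, then $q$ is affine. Let $b>0$. Descartes' rule holds for real exponents \cite{J}: the number of positive zeros of a finite sum of real powers, counted with multiplicity, is at most the number of sign changes in its coefficients, ordered by exponent. For $\beta>1$ the signs are $(\operatorname{sgn}m,\operatorname{sgn}m,-,+)$. For $\beta<1$ they are $(-\operatorname{sgn}m,-,\operatorname{sgn}m,+)$. For $\beta=1$ there are at most two terms. So $q$ has at most two positive zeros with multiplicity. It is positive for large $t$, so $Z_+$ is an interval. If $m\ge b$, then $m>0$, $q(1)=\alpha(\beta-\alpha)(m-b)\ge0$, and $q$ is strictly increasing on $[1,\infty)$.

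(2) If $\beta\ge1$, both terms of $q$ are non-positive on $(0,1]$. If $\beta<1$, then $q(0)>0$.

(3) For $t=-s<0$, the sign of $tq(t)$ is that of
\begin{equation}\label{e:neg}
\alpha m\bigl[(1-\alpha)s+1-\beta\bigr]+b(\beta-\alpha)s^\beta\bigl[(1+\beta-\alpha)s+1+\beta\bigr].
\end{equation}
For $m>0$ this is increasing in $s$, and it is positive if $\beta\le1$.

(4) Let $s_1=(1+\beta)/(1+\beta-\alpha)$ and $s_2=(1-\beta)/(1-\alpha)$, so that $1<s_1/s_2<(1+\beta)/(1-\beta)$. The expression \eqref{e:neg} is non-positive if and only if $f(s):=s^\beta(s+s_1)/(s+s_2)$ is at most a certain positive constant. Now $f(0)=0$ and
\[
\frac{sf'(s)}{f(s)}=\beta-\frac{s(s_1-s_2)}{(s+s_1)(s+s_2)}>\beta-\frac{s_1-s_2}{s_1+s_2}>0.\qedhere
\]
\end{proof}

We turn to the proposition, so $\Psi=0$ and $\xi>1$.

\medskip\noindent\emph{Step 0: preliminaries.}
No trade is reversed at once. If $x\in\Buy_n(w)\cap\Sell_n(w-\xi x)$, then $W_n(x,w)=W_{n-1}(x,w-(\xi-1)x)<W_n(x,w)$, which is impossible. In the same way, $\Sell_n(w)$ contains no $x\in\Buy_{n-1}(w+x)$.

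Since $x^\alpha$ is $\beta$-concave, scaling gives the claims on $\Sell_n(0)$ and $\Buy_n(0)$, together with
\begin{equation}\label{e:zero}
W_n(x,0)=x^\alpha\max\{V_n(1,-\xi),0\}<V_n(x,-x),\qquad x>0.
\end{equation}
Here we used $V_n(1,-1)\ge V_1(1,-1)>0$. In particular, $1\notin\Sell_n(-1)$.

The induction alternates between two statements.

\begin{itemize}
\item[(S$_n$)] There are $0\le\ell<1<u<\infty$ and $0\le v<\infty$, with $v=0$ if $\beta\ge1$, such that $V_n(\cdot,-1)$ is $\beta$-affine on $[\ell,u]$ and $V_n(\cdot,1)$ is $\beta$-affine on $[0,v]$. All positive prices outside $(\ell,u)$ belong to $\Sell_n(-1)$, and all those outside $(0,v)$ belong to $\Sell_n(1)$.
\item[(B$_n$)] $\Buy_n(1)=(0,d]\cup[e,\infty)$ with $0\le d<1/\xi<e\le\infty$, and $d=0$ if $\beta\ge1$. The set $\Buy_n(-1)$ is an interval. If it is non-empty and has a finite right endpoint $x_2$, then $W_n(x,-1)<V_n(x,-1-x)$ for $x>x_2$.
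\end{itemize}

Statement (B$_0$) is trivial.

\medskip\noindent\emph{Step 1: (S$_n$) implies (B$_n$).}
For $h>0$ and $\ell h\le x\le uh$, write
\[
V_n(x,-h)=-mh^\alpha+bh^{\alpha-\beta}x^\beta.
\]
Then $b-m=V_n(1,-1)>0$. Also $b>0$, because $V_n(\cdot,-1)$ is $\beta$-concave and unbounded above. Likewise, if $v>0$, then $V_n(x,1)=1+b'x^\beta$ on $[0,v]$ with $b'>0$.

Put $g(x)=V_n(x,y)$ with $y=w-\xi x$, and $t=-\xi x/y$. By Step 0, a purchase point satisfies either $y<0$ and $t\in(\xi\ell,\xi u)$, or $y>0$ and $t\in(-\xi v,0)$. In these two ranges \eqref{e:curv} applies to $g$, with parameters $(m,b\xi^{-\beta})$ and $(-1,b'\xi^{-\beta})$ respectively. We may apply (M3) to $g$ in place of $\max\{g,U(w)\}$, since $g>U(w)$ at purchase points and $g(0)=U(w)$.

Let $w=-1$. Then $t$ increases from $0$ to $1$ with $x$. By (M3) and Lemma~\ref{l:sign}(1), all purchase points lie in one interval on which $g$ is $\beta$-concave. By (M3) again they form an interval.

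Let $w=1$. On $x<1/\xi$, the variable $t$ decreases from $0$ to $-\infty$. If $v=0$ there are no purchase points here. Otherwise $\beta<1$, and the same reasoning with Lemma~\ref{l:sign}(4) and the contact point $0$ shows that they form a set $(0,d]$. On $x>1/\xi$, the variable $t$ decreases from $\infty$ to $1$, and the purchase points form an interval by Lemma~\ref{l:sign}(1). The purchase region is closed in $(0,\infty)$ and does not contain $1/\xi$.

If $V_n(1,-\xi)>0$, then $g(x)\to\infty$, so the second interval is $[e,\infty)$ with $e<\infty$. If $V_n(1,-\xi)\le0$, we claim that $b\xi^{-\beta}\le m$, so that it is empty by Lemma~\ref{l:sign}(1). If $1/\xi\ge\ell$, then $b\xi^{-\beta}-m=V_n(1/\xi,-1)\le0$. If $1/\xi<\ell$, then by \eqref{e:zero}
\[
b\xi^{-\beta}-m<V_n(\ell,-1)=W_{n-1}(\ell,\ell-1)<W_n(\ell,0)=0.
\]
This also proves the criterion for $e_n<\infty$ in part (2).

Finally, let $x_2$ be a finite right endpoint of $\Buy_n(-1)$. By (M1), $W_n(\cdot,-1)$ is constant on $[x_2,\infty)$, so $x_2$ maximizes $V_n(x,-1-\xi x)$. For $\kappa\ge1$, $h=1+\kappa x$ and $z=x/h\in(\ell,u)$,
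\[
\frac{d}{dx}V_n(x,-1-\kappa x)=h^{\alpha-1}\Delta_\kappa(z),\qquad
\Delta_\kappa(z):=\beta bz^{\beta-1}-\kappa\bigl(\alpha m+(\beta-\alpha)bz^\beta\bigr).
\]
At $z_2=x_2/(1+\xi x_2)\in(\ell,1)$ we have $\Delta_\xi(z_2)=0$, and hence $\Delta_1(z_2)>0$. Also $\Delta_1(1)=\alpha(b-m)>0$. The derivative $\Delta_1'(z)=\beta bz^{\beta-2}[\beta-1-(\beta-\alpha)z]$ can change sign only from positive to negative. So $\Delta_1>0$ on $[z_2,1]$, and for $x>x_2$,
\[
V_n(x,-1-x)>V_n(x_2,-1-x_2)>V_n(x_2,-1-\xi x_2)=W_n(x,-1).
\]

\noindent\emph{Step 2: (B$_{n-1}$) implies parts (1) and (4) for $n$, and hence (S$_n$).}
Part (4) follows from Step 0 and the last assertion of (B$_{n-1}$), after scaling. Put $g(x)=W_{n-1}(x,y)$ with $y=w+x$, and $t=x/y$. By part (4) and (M1), every sale point lies in one of the following open ranges, where $A_\pm\ge0$, $a\ge1$ and $\inf\emptyset=\infty$:
\begin{align}
g&=-k|y|^\alpha+A_-|y|^{\alpha-\beta}x^\beta&&\text{for }y<0,\ |t|<\inf\Buy_{n-1}(-1),\label{e:low}\\
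g&=ay^\alpha+A_+y^{\alpha-\beta}x^\beta&&\text{for }y>0,\ d<t<e.\label{e:mid}
\end{align}

Let $w=-1$ and $x<1$. Then $t$ decreases from $0$ to $-\infty$. By \eqref{e:low}, Lemma~\ref{l:sign}(3) and (M3), the sale points form a set $(0,\ell]$, and $\ell=0$ if $\beta\le1$. Since $1$ is not a contact point, $\ell<1$. If $\beta>1$ then $\ell>0$, because $V_n(x,-1)\ge U(x-1)\ge-k+k\alpha x$ on $[0,1]$ prevents $V_n(\cdot,-1)$ from being $\beta$-affine near $0$.

Let $J$ be the intersection of $(d,e)$ with the set $Z_+$ for the parameters $(-a,A_+)$. It is an interval. For $w=-1$ and $x>1$, the variable $t$ decreases from $\infty$ to $1$. For $w=1$ it increases from $0$ to $1$. In both cases sale points satisfy $t\in J$, so by (M3) they form an interval, which is unbounded by (M1). This gives $[u,\infty)$ with $u>1$, and $[v,\infty)$. It also shows that $e>1$. If $\beta\ge1$, then $(0,1)\subseteq J$ by Lemma~\ref{l:sign}(2), so $v=0$. If $\beta<1$, the same lemma gives $v>0$.

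\medskip\noindent\emph{Step 3: unlimited trading.}
Steps 1 and 2 cover all finite $n$. Choose a subsequence along which $(\ell_n,u_n,v_n)$ converges to some $(\ell,u,v)\in[0,\infty]^3$. By pointwise convergence, $V_\infty(\cdot,-1)$ and $V_\infty(\cdot,1)$ are $\beta$-affine on $(\ell,u)$ and $(0,v)$. By pointwise convergence and continuity, all other positive prices are sale points. Both functions are unbounded and $o(x^\beta)$, so $u,v<\infty$. Since $1\notin\Sell_\infty(-1)$, we have $\ell<1<u$. Thus (S$_\infty$) holds, and Steps 1 and 2 apply with $n=\infty$.

Suppose $\beta<1$ and $d_\infty=0$. Near $0$ we then have $W_\infty(x,1)=1+A_+x^\beta$ and $V_\infty(x,1)=1+b'x^\beta$. From $V_\infty(x,1)\ge W_\infty(x,1+x)>W_\infty(x,1)$ we get $b'>A_+$. This contradicts
\[
W_\infty(x,1)\ge V_\infty(x,1-\xi x)=1+b'x^\beta+O(x).
\]
Parts (1), (2) and (4) are now proved.

\medskip\noindent\emph{Step 4: part (3).}
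By scaling we must show that $W_n(x,x-1)<V_n(x,-1)$ for $0<x\le1$. This holds at $x=1$ by \eqref{e:zero}. It holds for $x\in\Buy_n(x-1)$ by strict monotonicity in cash, and for $x$ above that region by (B$_n$). The remaining prices, if any, form an interval $(0,x_1)$ with $x_1\le1$. There the left side has the form \eqref{e:low} and is $\beta$-convex by Lemma~\ref{l:sign}(3), while the right side is $\beta$-affine. The two sides agree at $0$ and the inequality is strict at $x_1$, so it is strict in between.

\medskip\noindent\emph{Step 5: part (5).}
Let $n=\infty$. By part (4), every purchase after the first is made at the price $d_\infty w$ or $e_\infty w$ with $w>0$, or at $|w|\inf\Buy_\infty(-1)$ with $w<0$. Up to scaling there are at most three such states. From each of them, with positive probability no further purchase follows. Indeed, for $\beta\le1$ the price may never rise to the sale threshold. For $\beta>1$, after any sale it may never rise to the next purchase threshold. By the strong Markov property, $\Prob[\mathcal N>j]$ decays at least geometrically. \qed

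\subsection{Proofs of Propositions \ref{p:fair} and \ref{p:pos}}\label{a:comp}

\begin{proof}[Proof of Proposition \ref{p:fair}]
Let $\phi(y)=(y^\alpha+k)/(1+y)$ and $r(y)=y^{\alpha-1}$. Direct computation gives $\mathsf A=-\phi'/r'$ and $\mathsf B=\phi+r\mathsf A$, and hence
\[
r\mathsf A'=\mathsf B'=\frac{E(y)}{(1-\alpha)(1+y)^3},\qquad
E(y):=\alpha y^{\alpha-1}-(2-\alpha)y^\alpha+k\alpha y-k(2-\alpha).
\]
The function $E$ is strictly convex and $E(0+)=\infty$. The equation for $y_c$ gives $ky_c<y_c^\alpha$ and $E(y_c)=k\alpha y_c-y_c^\alpha-k(1-\alpha)<0$. So $E$ has exactly one zero $y_0$ in $(0,y_c)$, and this zero is simple.

On $(0,y_c)$ both $\mathsf A$ and $\mathsf B$ are positive. Their ratio $\mathsf G:=\mathsf A/\mathsf B$ vanishes at both ends and satisfies
\[
\mathsf G'=\frac{\mathsf A'\phi}{\mathsf B^2},\qquad(\log\mathsf B)'=\frac{\mathsf G'}{y^{1-\alpha}-\mathsf G},\qquad y^{1-\alpha}-\mathsf G=\frac{\phi}{r\mathsf B}>0.
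\]
Each $\kappa\in(0,\mathsf G(y_0))$ is therefore attained at exactly two points $y_b<y_0<y_s$. The solutions of \eqref{e:sys} are precisely these pairs, with $\xi=\mathsf B(y_s)/\mathsf B(y_b)$. Along this family,
\begin{equation}\label{e:dxi}
\frac{d\log\xi}{d\kappa}=\frac1{y_s^{1-\alpha}-\kappa}-\frac1{y_b^{1-\alpha}-\kappa}<0.
\end{equation}
As $\kappa$ falls from $\mathsf G(y_0)$ to $0$, the ratio $\xi$ rises from $1$ to $\phi(y_c)/k=\xi_1$, while $y_s$ rises and $y_b$ falls. This proves existence, uniqueness and monotonicity.

By Proposition~\ref{p:str}, $V_\infty(x,-1)=-k+bx$ on $[0,u_\infty]$ and $W_\infty(x,1)=1+Ax$ on $[0,e_\infty]$, where $A>0$, $b>k\xi$ and $e_\infty<\infty$. Now define $y_s=u_\infty-1$ and $y_b=1/(\xi e_\infty-1)$. For $y$ near $y_s$, the inequality $-k+b(1+y)\ge W_\infty(1+y,y)$ reads
\[
\phi(y)+Ar(y)\le b,
\]
with equality at $y_s$. For $y$ near $y_b$ and $x=(1+y)/\xi$, the inequality $y^\alpha+Ay^{\alpha-1}x\ge V_\infty(x,-1)$ reads
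\[
\xi\phi(y)+Ar(y)\ge b,
\]
with equality at $y_b$. The first-order conditions give $A=\mathsf A(y_s)=\xi\mathsf A(y_b)$ and $b=\mathsf B(y_s)=\xi\mathsf B(y_b)$. As $A>0$, both points lie in $(0,y_c)$. The second-order conditions give $\mathsf A'(y_s)\le0\le\mathsf A'(y_b)$, so $y_b\le y_0\le y_s$. The points are distinct because $\xi>1$. Hence they solve \eqref{e:sys}.

For $t\in(0,1]$ we have $q_{k,b/\xi}(t)=(1-\alpha)t[\alpha k+(b/\xi)((2-\alpha)t-2)]<0$. So $V_\infty(x,-R-\xi x)$ is concave in $x$. It is also unbounded above, so the agent buys at once and has cash $-h_1$. A sale from cash $-h_j$ leaves $y_sh_j$. The next purchase is at a higher price and leaves $-y_sh_j/y_b=-h_{j+1}$. This proves (1).

Let $\delta=\mathsf G(y_0)-\kappa\downarrow0$. Since $\mathsf G''(y_0)<0$, the gap $y_s-y_b$ is asymptotic to a positive multiple of $\delta^{1/2}$. By \eqref{e:dxi}, $\log\xi$ is then asymptotic to a positive multiple of $\delta^{3/2}$. This gives the first expansion. As $\kappa\downarrow0$ we have $\kappa=O(y_b)$, and $y_c-y_s=O(\kappa)$ because $\mathsf G'(y_c)<0$. Hence
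\[
\mathsf B(y_s)=k\xi_1+O(y_b),\qquad\mathsf B(y_b)=k+\frac{y_b^\alpha}{1-\alpha}+O(y_b).
\]
Thus $1-\xi/\xi_1\sim y_b^\alpha/(k(1-\alpha))$, which gives the second.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:pos}]
For $(d,s)$ as in \eqref{e:a}, put $\pi=(d/s)^\beta$ and $\rho=1-\xi d+s$. Then $\rho\le1+s-d\le s/d$, so $\pi\rho^\alpha<1$. Buying at $d$ and selling at $s$ gives
\begin{equation}\label{e:dip}
W_\infty(d,1)\ge(1-\pi)(1-\xi d)^\alpha+\pi W_\infty(s,\rho)\ge(1-\pi)(1-\xi d)^\alpha+\pi\rho^\alpha W_\infty(d,1).
\end{equation}
So the ratio in \eqref{e:a} is at most $W_\infty(d,1)$, and $a(\xi)\le W_\infty(1,1)<\infty$. As $\xi$ increases the ratio falls and its domain shrinks. Taking $s=1$ and $d\downarrow0$ shows that $a(\xi)>1$.

Let $\xi\ge\xi_\infty$. Then $e_\infty=\infty$, and $W_\infty(\cdot,1)$ is constant on $[d_\infty,\infty)$. For $d=d_\infty$ and $s=v_\infty(1-\xi d)$, both inequalities in \eqref{e:dip} are equalities, so this constant is $a=a(\xi)$. Hence $W_\infty(x,x-1)=a(x-1)^\alpha$ for $x>1$.

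Let $\widetilde U(y)$ equal $ay^\alpha$ for $y>0$ and $U(y)$ otherwise. The sale payoff $W_\infty(x,x-1)$ dominates $\widetilde U(x-1)$ and equals it on the contact set $\{0\}\cup[u_\infty,\infty)$. By (M2) the two functions have the same majorant. Since $\widetilde U/a$ is the utility with coefficient $k/a$, this proves (1) for $V_\infty$, and \eqref{e:rec} gives it for $W_\infty$. As in \eqref{e:Xi},
\begin{equation}\label{e:b}
V_\infty(x,-1)=-k+bx^\beta\quad\text{on }[0,1],\qquad b=k\,\Xi(k/a)^\beta.
\end{equation}
Since $V_\infty(1/\xi,-1)=0$ at $\xi=\xi_\infty$, this level solves $\xi=\Xi(k/a(\xi))$. The function $\Xi$ is strictly decreasing and tends to $1$ at infinity. So the right side of the equation is non-increasing in $\xi$, exceeds $\Xi(k)$, and tends to $1$ as $k\to\infty$ for each fixed $\xi>1$. This proves (2).
\end{proof}

\subsection{Proof of Theorem \ref{t:main}(5)}\label{a:one}

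Fix $\xi>1$ and $R>0$. For $x\le h$,
\[
V_1(x,-h)=-kh^\alpha+Kh^{\alpha-\beta}x^\beta\ge k(h^{\alpha-\beta}x^\beta-h^\alpha).
\]
Since $\beta<1$, the last bracket exceeds $-R^\alpha$ for some small $x$ and $h=R+\xi x$. By continuity there is $\Psi_0\in(0,R)$, independent of $k$, such that $\Val_1>\Val_0$ for $\Psi<\Psi_0$. Fix $\Psi\in(0,\Psi_0)$. We show that $W_\infty(\cdot,-R)=W_1(\cdot,-R)$ for large $k$.

For large $k$ we have $\xi>\xi_\infty$, so \eqref{e:b} describes $V^0_\infty$. As $k\to\infty$, both $b/k$ and $K/k$ tend to $1$. Put $\eta=(1-\xi^{-\beta})/2$ and $M=\eta^{-1/\alpha}$, and take $k$ so large that
\[
b\xi^{-\beta}\le(1-\eta)k,\qquad b/K\le\bigl(1-\Psi/(M^2R)\bigr)^{\alpha-\beta}.
\]
For $Q\ge0$ and $h=Q+\xi x+\Psi$,
\begin{equation}\label{e:cut}
V_\infty(x,-h)\le-kh^\alpha+bh^{\alpha-\beta}x^\beta\le-\eta kh^\alpha.
\end{equation}
So a purchase from cash $-Q$ can beat $U(-Q)$ only if $h<MQ$. If also $Q\le MR$, then $h<M^2R$, so $bh^{\alpha-\beta}\le K(h-\Psi)^{\alpha-\beta}$. The first inequality in \eqref{e:cut} then gives $V_\infty(x,-h)\le V_1(x,-Q-\xi x)$. By \eqref{e:rec},
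\begin{equation}\label{e:cmp}
W_\infty(\cdot,-Q)\le W_1^0(\cdot,-Q),\qquad0\le Q\le MR.
\end{equation}

Now let $R\le h\le MR$ and $\Lambda(x)=-kh^\alpha+Kh^{\alpha-\beta}x^\beta$. This function majorizes $V_1(\cdot,-h)$ and equals it on $[0,h]$. We claim that $W_\infty(x,y)\le\Lambda(x)$ for all $x$, where $y=x-h$.
\begin{itemize}
\item If $y\le0$, this follows from \eqref{e:cmp} and Proposition~\ref{p:str}(3).
\item If $0<y\le\Psi$, a purchase at any price $x'$ is worth at most $V^0_\infty(x',-\xi x')\le0$. So $W_\infty(x,y)=U(y)\le\Lambda(x)$.
\item If $y>\Psi$, then $W_\infty(x,y)\le a(\xi)y^\alpha$, while $\Lambda(x)\ge kh^\alpha((1+y/h)^\beta-1)$. Since $\beta>\alpha$, the latter is at least $kc'y^\alpha$, where $c'>0$ does not depend on $k$, on $h\in[R,MR]$ or on $y>\Psi$. The claim holds once $kc'\ge a(\xi)$.
\end{itemize}
Hence $V_\infty(x,-h)=V_1(x,-h)$ for $x\le h$ and $R\le h\le MR$. By \eqref{e:cut}, larger values of $h$ are irrelevant for an agent with cash $-R$. His entry payoffs in \eqref{e:rec} for $n=1$ and $n=\infty$ therefore coincide, and $N^*=1$. \qed

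\end{document}
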